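# Local Exchanges Give Nearly Optimal Hats for Log-Concave Densities in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Transformed density rejection covers a log-concave density by the exponential of the minimum of $N$ tangent planes of its logarithm. Hörmann's bivariate generator chooses these planes at random, because optimising them appeared too hard. We show that for every dimension $d$ and every $\delta\in(0,1)$ there is a number $s$, independent of the density and of $N$, with the following property. If a hat of finite volume cannot be improved by exchanging at most $s$ planes, then its expected number of rejections is at most $1+\delta$ times the least possible with $N$ planes. It is also at least as good as every hat made of at most $(1-\delta)N$ planes. In fixed dimension, for a finite pool of candidate planes and a polyhedral domain, this gives polynomial-time approximation schemes in exact real arithmetic. Exact optimisation is shown to be NP-hard already for $d=2$. The main tool is an exchange theorem for intersections of half-spaces under any log-concave measure. The number $s$ is very large, so the results are theoretical.

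Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Geometrical problems and computations

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Rejection method, log-concave distributions, design points, local search, approximation by polytopes

## 1. INTRODUCTION

The efficiency of an automatic generator for log-concave distributions depends on the points at which the hat touches the density. For one variable these design points can be optimised (see [Hörmann 1995] and [Derflinger and Hörmann 2005]). For two variables Hörmann [2000] judged optimisation to be very difficult and turned to the adaptive rejection sampling of [Gilks and Wild 1992]. The generator of [Leydold 1998] for higher dimensions uses a partition into cones, and its acceptance probability need not tend to one. This leaves open whether the best hat with $N$ planes can be found, or at least closely approached, for a given multivariate density.

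Geometrically the task is to enclose a convex set in a polyhedron with $N$ facets and least excess measure. Convex geometry supplies asymptotic formulas for smooth bodies ([Gruber 1993]; see also the survey [Hoehner 2025]), but these say little about a given body and a given $N$. For the related problem of fitting a polytope with fewest facets between two given ones, [Clarkson 1993] loses a logarithmic factor, and [Brönnimann and Goodrich 1995] a constant factor in $R^3$. For fitting a maximum of affine functions to data, heuristics such as that of [Magnani and Boyd 2009] are used. We have not found an earlier approximation scheme for the excess volume in three or more dimensions, which for hats means $d\ge2$.

The closest results concern local search. It gives an approximation scheme for hitting half-spaces in $R^3$ [Mustafa and Ray 2010], but the corresponding problem in $R^4$ is APX-hard [Chan and Grant 2014]. It also gives one for $k$-means in fixed dimension ([Cohen-Addad et al. 2019], [Friggstad et al. 2019]), which amounts to choosing tangent planes of a paraboloid. These proofs rest on planarity or on a metric of low dimension. For a general log-concave density the cells of the hat may have all shapes and sizes, and for $d\ge3$ every two of them may be adjacent.

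We prove that local search nevertheless succeeds in every fixed dimension, for every log-concave density, and without additional planes. From the two papers on $k$-means we borrow the plan of pairing nearly equal members of two solutions, partitioning the rest, and balancing the parts. What is new is the geometry that makes this plan work for half-spaces. It draws on the cap techniques of [Bárány and Larman 1988]; see [Arya and Mount 2023] for their use in polytope approximation and [Pafis 2026] for log-concave measures.

Section 2 states the results on exchanges, Section 3 contains the main proof, and Section 4 treats the algorithm and the hardness of exact optimisation.

## 2. EXCHANGING DESIGN POINTS

Let $f$ be a log-concave probability density that is positive on an open convex domain $D\subset R^d$ and zero elsewhere. A *pool* $\mathcal L$ is any nonempty set of affine functions $l$, called planes, with $l\ge\log f$ on $D$. It may consist of all tangent planes, or of those at finitely many candidate points. A *design* $A$ of size $N$ is a list of $N$ members of $\mathcal L$, with repetitions allowed. Its rejection constant is

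$$\alpha(A)=\int_D\exp\Big(\min_{l\in A}l(x)\Big)\,dx .$$

Thus $\alpha(A)-1$ is the expected number of rejections per variate. Let $\alpha_N$ be the infimum of $\alpha$ over designs of size $N$. An *$s$-exchange* replaces at most $s$ members of a design by equally many members of the pool.

THEOREM 1. *For every $d\ge1$ and $\delta\in(0,1)$ there is $s=s(d,\delta)$ such that the following holds for all $f$, $\mathcal L$ and $N$. If a design $A$ of size $N$ has $\alpha(A)<\infty$ and no $s$-exchange lowers $\alpha(A)$, then*

(a) $\alpha(A)-1\le(1+\delta)(\alpha_N-1)$,

(b) $\alpha(A)\le\alpha_k$ *for all* $1\le k\le(1-\delta)N$.

The factor in (a) applies to the excess $\alpha-1$, so the statement keeps its strength when the acceptance probability is close to one.

Both parts come from a theorem on polyhedra. Let $\Omega\subset R^n$ be open and convex, let $V:\Omega\to R$ be convex, and let $\mu$ be the measure with density $e^{-V}$ on $\Omega$. It need not be finite. For a list $A$ of closed half-spaces put $P(A)=\Omega\cap\bigcap_{H\in A}H$.

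THEOREM 2. *For every $n\ge2$ and $\delta\in(0,1)$ there is $s=s(n,\delta)$ with the following property. Let $A$ and $B$ be lists of $N$ half-spaces with $\mu(P(A))<\infty$, $\mu(P(A)\cap P(B))>0$ and*

$$\gamma:=\mu(P(A))-\mu(P(B))>\delta\,\mu(P(B)\setminus P(A)). \tag{1}$$

*Then at most $s$ members of $A$ can be replaced by equally many members of $B$ so that the new list $S$ satisfies $\mu(P(S))\le\mu(P(A))-\gamma/(2N)$.*

PROOF OF THEOREM 1. Take $n=d+1$, $\Omega=D\times R$ and $V(x,t)=-t$, and identify a plane $l$ with the half-space $\{t\le l(x)\}$. Then $\mu(P(A))=\alpha(A)$. Every $P(A)$ contains $\{t\le\log f(x)\}$, which has measure 1. It suffices to find a design $B$ satisfying (1) whenever (a) or (b) fails.

If (a) fails, some design $B$ of size $N$ has

$$\gamma>\delta(\alpha(B)-1)\ge\delta\,\mu(P(B)\setminus P(A)).$$

If (b) fails, take a design of size $k\le(1-\delta)N$ that is better than $A$. Fix a finite set $\mathcal F\subset\mathcal L$ containing the members of $A$. Extend the design to a design $B$ of size $N$, each time adding the member of $\mathcal F$ that lowers $\alpha$ most. Put $g=\max_{H\in\mathcal F}\mu(P(B)\setminus H)$. Every addition lowered $\alpha$ by at least $g$, so $\gamma>(N-k)g\ge\delta Ng$. Since $\mu(P(B)\setminus P(A))\le Ng$, we obtain (1). □

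The proof of Theorem 2 has three parts. First we surround $P(A)\cap P(B)$ by a zone from which each half-space cuts only a small piece, and each piece defines its own affine coordinates. Next we show that two half-spaces whose pieces overlap away from their borders have comparable coordinates. A random partition of the affine group then splits $A$ and $B$ into small groups that hardly interact. Finally we exchange one group and repair any damage outside the zone.

## 3. THE PROOF IN DETAIL

We may assume that $\Omega$ and $V$ are bounded. Indeed, exhaust $\Omega$ by bounded open convex sets whose closures lie in $\Omega$. The hypotheses hold for all large members of this sequence. One of the finitely many exchanges works infinitely often, and monotone convergence gives the general case.

Write $H=\{a_H\ge0\}$ with $a_H$ affine. We say that $H$ *removes* the points with $a_H<0$, and that a list removes a point if one of its members does. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ unless stated otherwise.

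Let $Y\subset\Omega$ be convex with positive measure, let $v=\inf_YV$, and let $\bar z$ be the centroid of $Y$ under $\mu$. We use the known inequalities (cf. [Fradelizi 1997])

$$V(\bar z)\le v+n,\qquad \mu(Y\cap\{V>v+L\})\le (n/L)\,\mu(Y). \tag{2}$$

To see them, contract $Y$ towards a point $y\in Y$. This gives $\mu(Y)\ge(1-t)^n\int_Ye^{t(V-V(y))}d\mu$. Jensen's inequality and $t\to0$ show that the mean of $V$ on $Y$ is at most $v+n$. Jensen's and Markov's inequalities now give (2).

**The zone.** Let $\mathcal H$ be a finite list of half-spaces such that $K=P(\mathcal H)$ has positive measure. Put $M=2^{n+4}$ and fix $0<\Lambda\le\mu(K)/M$. Define

$$K[z]=\operatorname{conv}(K\cup\{z\}),\qquad \sigma(z)=\max_{H\in\mathcal H}\mu(K[z]\setminus H),\qquad U=\{z\in\Omega:\sigma(z)\le\Lambda\}.$$

We call $U$ the *zone*. It contains $K$ but need not be convex.

LEMMA 1. *Let $P$ be convex with $K\subset P\subset\Omega$.*

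(i) *If $\mu(P\setminus H)\le\Lambda$ for all $H\in\mathcal H$, then $P\subset U$.*

(ii) *If $P\not\subset U$, then $\mu((P\cap U)\setminus H)\ge\Lambda$ for some $H\in\mathcal H$.*

PROOF. Part (i) holds because $K[z]\subset P$ for $z\in P$.

If $z'$ is close to $z$, each of $K[z]$ and $K[z']$ lies in a slight dilation of the other about an interior point of $K$. Hence $\sigma$ is continuous, and it vanishes on $K$. A segment from $K$ to a point of $P\setminus U$ therefore contains a point $z$ with $\sigma(z)=\Lambda$. By (i) we have $K[z]\subset P\cap U$, which proves (ii). □

For each $H\in\mathcal H$ scale $a_H$ so that the cap $K_H=K\cap\{a_H\le1\}$ has measure $M\Lambda$. Put

$$v_H=\inf_{K_H}V,\qquad E_H=K_H\cap\{V\le v_H+n+1\}.$$

By John's theorem there are affine coordinates in which $E_H$ contains the open unit ball and lies in the closed ball of radius $n$. We call them *$H$-coordinates*. Since $0\le a_H\le1$ on the unit ball, the gradient of $a_H$ has length at most $1/2$ in these coordinates. For $L\ge0$ define the convex set

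$$T_H(L)=\operatorname{conv}\big(U\cap\{V\le v_H+L\}\big)\cap\{a_H\le1\}.$$

It contains $E_H$ if $L\ge n+1$.

LEMMA 2. *In $H$-coordinates the following hold.*

(i) *The density of $\mu$ lies between $c\Lambda e^{v_H-V}$ and $C\Lambda e^{v_H-V}$.*

(ii) *Every $z\in T_H(L)$ has $|z|\le2n(L+5)$ and $v_H-n(L+3)\le V(z)\le v_H+L$.*

(iii) *On $U\cap\{a_H\le1\}$ the density of $\mu$ is at most $C\Lambda e^{-|z|/(2n)}$. In particular $\mu(U\setminus H)\le C_0\Lambda$ for an integer $C_0=C_0(n)$.*

(iv) *The part of $U\cap\{a_H\le1\}$ outside $T_H(L)$ has measure at most $C\Lambda e^{-L/2}$.*

PROOF. By (2), $M\Lambda/(n+1)\le\mu(E_H)\le M\Lambda$. On $E_H$ we have $0\le V-v_H\le n+1$. These facts determine the Jacobian of the coordinates up to constant factors and give (i).

For (ii), let $\bar z$ be the centroid of $K_H$, which lies in $E_H$ by (2). Put $t=1/(L+4)$ and $z^*=(1-t)\bar z+tz$. We claim that $z^*\in K$. By convexity it suffices to treat $z\in U$ with $V(z)\le v_H+L$.

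Suppose that some $G\in\mathcal H$ removes $z^*$. By Markov's inequality the points $y\in K_H$ with $a_G(y)\le2a_G(\bar z)$ have measure at least $M\Lambda/2$. For such $y$, the point $y'=(1-2t)y+2tz$ lies in $K[z]$ and satisfies

$$a_G(y')\le2a_G(z^*)<0,\qquad V(y')\le V(y)+2tL\le V(y)+2 .$$

Hence $\sigma(z)\ge2^{-n}e^{-2}M\Lambda/2>\Lambda$, a contradiction. This proves the claim.

For $z\in T_H(L)$ we also have $a_H(z^*)\le1$. Thus $z^*\in K_H$ and

$$v_H\le V(z^*)\le(1-t)(v_H+n)+tV(z)\le v_H+n+1 .$$

These inequalities give the lower bound for $V(z)$ and show that $z^*\in E_H$. The bound for $|z|$ follows from $z=\bar z+(L+4)(z^*-\bar z)$. The upper bound for $V(z)$ follows from the convexity of $V$.

A point $z\in U\cap\{a_H\le1\}$ lies in $T_H(L)$ for $L=\max(V(z)-v_H,0)$. So (ii) gives $V(z)-v_H\ge-3n$ and $L\ge|z|/(2n)-5$, and (iii) follows from (i).

On the set in (iv) the density is also at most $C\Lambda e^{-L}$. Integrating the geometric mean of this bound and the bound in (iii) proves (iv). □

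The *core* $Q_H(L,\rho)$ consists of the points whose open $\rho$-ball, in $H$-coordinates, lies in $T_H(L)$. It grows when $L$ increases or $\rho$ decreases. Two affine coordinate systems are *$R$-comparable* if both maps between them have linear part and translation of norm at most $R$.

LEMMA 3. *If $Q_H(L,\rho)$ meets $Q_G(L,\rho)$, then the $H$- and $G$-coordinates are $R$-comparable, where $R$ depends only on $n$, $L$ and $\rho$.*

PROOF. Let $z$ be a common point. Lemma 2(ii) gives $v_H+L\le v_G+L'$ with $L'=2L+n(L+3)$. Let $w$ be a vector of $H$-length less than $\rho$. Both points $z\pm w$ lie in $T_H(L)$. One of them has $a_G\le a_G(z)\le1$ and therefore lies in $T_G(L')$. So the $G$-length of $w$ is at most $4n(L'+5)$.

The same argument applies with $H$ and $G$ interchanged. As $z$ is bounded in both systems, the translations are bounded too. □

The next lemma is a quantitative Helly theorem. For Lebesgue measure see [De Loera et al. 2017].

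LEMMA 4. *For every $\eta>0$ the list $\mathcal H$ has a sublist $B'$, of size bounded in terms of $n$ and $\eta$, with $\mu(P(B'))\le(1+\eta)\mu(K)$.*

PROOF. Take $\Lambda=\mu(K)/M$. We may then scale $a_H$ so that $a_H\le1$ on $\Omega$, and Lemma 2(iii) gives $\mu(U)\le C\mu(K)$.

Start with the empty list. By Lemma 1(ii), at most $CM$ additions bring its polyhedron into $U$. Continue to add half-spaces as long as one of them removes more than $u\mu(K)$, where $u>0$ is chosen below. This takes at most $C/u$ further steps. Call the resulting polyhedron $P$, its centroid $\bar z$, and put $v=\inf_PV$.

Let $x=(1-t)y+t\bar z$, where $0<t<1$, $y\in P$ and $V(y)\le v+L$. If $H$ removes $x$, it removes $(1-t)y+tw$ for all $w\in P$ with $a_H(w)\le a_H(\bar z)$. A half-space containing the centroid of a log-concave distribution has probability at least $1/e$ [Lovász and Vempala 2007, Lemma 5.12]. Moreover $V((1-t)y+tw)\le V(w)+L$. So $H$ removes at least $t^ne^{-L-1}\mu(P)$ from $P$.

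For $u<t^ne^{-L-1}$ this is impossible, so all these points $x$ lie in $K$. By (2) we have $V(x)\le V(y)+tn$, and therefore

$$\mu(K)\ge(1-t)^ne^{-tn}(1-n/L)\,\mu(P).$$

Choose $t$ small, $L$ large, and then $u$ small. □

By the exhaustion argument above, Lemma 4 also holds for unbounded $\Omega$ and $V$.

**Partitioning coordinate systems.** The following lemma is a form of the known fact that connected Lie groups have finite asymptotic dimension (cf. [Carlsson and Goldfarb 2004]). We give a direct proof.

LEMMA 5. *For $R\ge1$ and $\theta>0$ there is $R'=R'(n,R,\theta)$ such that every finite family of affine coordinate systems has a random partition with two properties. Systems in the same class are $R'$-comparable. Any two $R$-comparable systems are separated with probability at most $\theta$.*

PROOF. Orthogonal changes of coordinates do not affect comparability. We may therefore represent each system by its map into $R^n$, written in homogeneous form as a lower triangular matrix $g$ of order $n+1$ with positive diagonal. Comparability means that $g^{-1}g'$ and its inverse are bounded.

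First classify the vectors $(\log g_{ii})_i$ by a uniformly shifted grid of cubes of side $\xi$. For $R$-comparable systems the entries differ by at most $\log R$. So for large $\xi$ these systems are separated with probability at most $\theta/2$.

Write $g=pwq$. Here $p$ is the diagonal matrix whose logarithm is the lower corner of the cube, $q$ is diagonal with entries in $[1,e^\xi]$, and $w$ is lower triangular with unit diagonal. Within a cube we have $w^{-1}w'=q\,g^{-1}g'\,q'^{-1}$. Thus $w^{-1}w'$ is bounded if and only if $g^{-1}g'$ is.

Let $\mathcal N$ be the group of lower triangular matrices with unit diagonal. Let $\mathcal N_0$ be the set of those whose entries below the diagonal lie in $[0,1)$. Solving one subdiagonal at a time shows that each member of $\mathcal N$ is uniquely $Ju$, with $J\in\mathcal N$ integral and $u\in\mathcal N_0$. Let $\Delta$ be the automorphism of $\mathcal N$ that multiplies entry $(i,j)$ by $\zeta^{i-j}$, where $\zeta>0$.

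Choose $u_0$ uniformly in $\mathcal N_0$, write $u_0\Delta(w)=Ju$, and give $g$ the class $(p,J)$. Left and right multiplications preserve Lebesgue measure on $\mathcal N$, so $u$ is again uniform in $\mathcal N_0$. For a second system in the same cube,

$$u_0\Delta(w')=Ju\,\Delta(w^{-1}w').$$

If the two systems are $R$-comparable and $\zeta$ is small, the last factor is close to the identity. Then $u\Delta(w^{-1}w')\in\mathcal N_0$ with probability at least $1-\theta/2$, in which case the classes agree.

Conversely, within a class $\Delta(w^{-1}w')=u^{-1}u'$ is bounded, and hence so is $g^{-1}g'$. □

**Balanced groups.** Now let $A$ and $B$ be as in Theorem 2. Let $\mathcal H$ consist of their $2N$ members, regarded as distinct, so that $K=P(A)\cap P(B)$. Put

$$\varepsilon=\mu(P(A)\setminus K),\qquad \varepsilon'=\mu(P(B)\setminus K)<\varepsilon,\qquad \tau=\max_{H\in B}\mu(P(A)\setminus H).$$

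For $H\in A$ let $\pi_H=\mu(P(A-H)\setminus H)$. This is the cost of deleting $H$ from $A$.

LEMMA 6. *For $\kappa\ge1$ and $\eta>0$ there is an integer $b=b(n,\kappa,\eta)$ with the following property. Suppose that*

$$\Lambda=\kappa\lambda\le\mu(K)/M,\qquad \tau+\lambda\le\Lambda,$$

*and that at most $\varepsilon/\lambda$ members of $A$ have $\pi_H<\lambda$. Then $A$ and $B$ can be partitioned into lists $A_i$ and $B_i$ with $1\le|A_i|=|B_i|\le b$ such that $\mu(X)\le\eta\varepsilon$. Here $X$ is the set of points of $U$ that are removed by both $A$ and $B$, but for no $i$ by both $A_i$ and $B_i$.*

PROOF. In this proof $c$ and $C$ depend on $n$ and $\kappa$. Call $H\in A$ *regular* if $\pi_H\ge\lambda$.

*Step 1: a ball on each regular facet.* Let $H$ be regular. Choose $u$ so that $P'=P(A-H)\cap\{a_H\ge-u\}$ satisfies $\mu(P'\setminus H)=\lambda$. No member of $\mathcal H$ removes more than $\tau+\lambda$ from $P'$. Hence $P'\subset U$ by Lemma 1(i).

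By Lemma 2(iv) there is $L_0=L_0(n,\kappa)\ge n+1$ such that $P''=P'\cap T_H(L_0)$ has measure at least $\lambda/2$ outside $H$. In $H$-coordinates that part is convex, bounded, and of volume at least $c$. So it contains a ball of radius $c$. The convex set $P''$ also contains the unit ball, which lies in $H$.

Consequently $P''$ contains an open ball $O_H$ of radius $r_0=r_0(n,\kappa)\le1$ centred on $\partial H$. We have

$$O_H\subset P(A-H)\cap U\cap T_H(L_0),$$

and the density of $\mu$ on $O_H$ lies between $c\Lambda$ and $C\Lambda$.

Let $R$ be the constant of Lemma 3 for $(L_0,r_0/2)$. Let $O'_H$ be the concentric ball of radius $r_0/(2+2R)$. It lies in $Q_H(L_0,r_0/2)$.

These smaller balls are pairwise disjoint. If $O'_G$ met $O'_H$ with $G\ne H$, Lemma 3 would give $O'_G\subset O_H\subset G$, although $G$ removes half of $O'_G$. Therefore the positive numbers

$$\omega_H=\frac{\mu\big(O'_H\cap(P(A)\triangle P(B))\big)+\varepsilon/N}{\Lambda}\qquad\text{satisfy}\qquad\sum_{H\text{ regular}}\omega_H\le\frac{3\varepsilon}{\Lambda}. \tag{3}$$

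*Step 2: partners.* Let $H$ be regular with $\omega_H\le\omega_0$, where $\omega_0$ is small. We show that there is a *partner* $H'\in B$ such that, in $H$-coordinates,

$$H\triangle H'\subset\{z:\operatorname{dist}(z,\partial H)\le C\omega_H(1+|z|)\}. \tag{4}$$

Apply a similarity that makes $O'_H$ the unit ball and $H=\{z_n\le0\}$. Inside this ball $P(A)$ is the lower half. The set $P(B)$ differs from it in volume at most $\omega=C\omega_H$.

Put $t=C_1\omega$, which is at most $1/2$ for small $\omega_0$, and suppose that $te_n\in P(B)$. The cylinder of radius $1/2$ between the heights $-t$ and $0$ contains volume at least $ct-\omega$ of $P(B)$. Contraction towards $te_n$ with ratio $1/3$ moves this part into the upper half of the ball and keeps it in $P(B)$. Hence $3^{-n}(ct-\omega)\le\omega$, which is false for a large constant $C_1$.

So some $H'=\{\langle e,z\rangle\le\beta\}$ in $B$, with $|e|=1$, removes $te_n$. Then $\beta<t$, and $H'$ removes volume at most $\omega$ from the lower half-ball.

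The part of the lower half-ball where $\langle e,z\rangle>0$ is a wedge. Its volume is proportional to the angle between $e$ and $e_n$. Apart from a slab of width $t$ it is removed by $H'$, so the angle is at most $C\omega$.

If $\beta<0$, then $H'$ removes the slab $\beta<\langle e,z\rangle\le0$. The part of this slab in the upper half-ball lies in the opposite wedge, so $|\beta|\le C\omega$. This proves (4).

For small $\omega_0$, (4) shows that $H'$ removes a ball of measure at least $c\Lambda$ from $O_H\subset U$. By Lemma 2(iv), a convex part of this ball of measure at least $c\Lambda$ lies in $T_{H'}(C)$. That part is bounded and has volume at least $c$ in both $H$- and $H'$-coordinates. It therefore contains a ball of radius $c$ in each system, and the two systems are $C$-comparable.

Put $Z_H=U\cap(H\triangle H')$. Lemma 2(iii), applied to $H$ and to $H'$, bounds the density on $Z_H$ by $C\Lambda e^{-|z|/C}$ in $H$-coordinates. Together with (4) this gives

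$$\mu(Z_H)\le C\omega_H\Lambda. \tag{5}$$

Different members have different partners if $\omega_0$ is small. For if $H'$ were also the partner of $G\ne H$, it would remove measure at least $c\Lambda$ from $O_G\subset U\cap H$. This contradicts (5). We call $(H,H')$ a *pair*.

*Step 3: passing to cores.* We choose $r\ge1$, $L_1\ge L_0$, $\rho_1\le r_0/2$ and $\omega_0$, in this order, so that every pair satisfies

$$\mu(Z_H\setminus Q_H(L_1,\rho_1))\le\eta\,\omega_H\Lambda/12. \tag{6}$$

By (4) and the density bound, the part of $Z_H$ with $|z|>r$ has measure at most $C\omega_H\Lambda e^{-r/C}$. By Lemma 2(i), the part with $|z|\le r$ and $V>v_H+L_1$ has measure at most $C\omega_H\Lambda r^ne^{-L_1}$.

The rest lies within distance $C\omega_H(1+r)$ of $\partial H$. This distance is at most $r_0/2$ if $\omega_0$ is small enough. There $a_H\le1$, so the rest lies in $T_H(L_1)$.

Each hyperplane parallel to $\partial H$ within that distance contains the centre of a ball of radius $r_0/2$ inside $O_H$. Contraction towards this centre with ratio $1-2\rho_1/r_0$ preserves the hyperplane and maps $T_H(L_1)$ into the core. So the section of $T_H(L_1)$ has area at most $C\rho_1L_1^{n-1}$ outside the core. The rest thus has measure at most $C\omega_H\Lambda r\rho_1L_1^{n-1}$ outside the core. The three bounds give (6).

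Now $\omega_0$ is fixed. From here on, constants may depend on $\eta$ as well. Call the unpaired members of $A$ and $B$ *singles*. There are equally many in $A$ and in $B$. By (3) their total number is at most

$$2\left(\frac{\varepsilon}{\lambda}+\frac{3\varepsilon}{\omega_0\Lambda}\right)=\frac{C_2\,\varepsilon}{\Lambda}.$$

For a single $H$ put $Z_H=U\setminus H$. An *item* is a single or a pair, and a pair is represented by its member in $A$. By (3), (5) and Lemma 2(iii), the sets $Z_H$ of all items have total measure at most $C_3\varepsilon$.

Since $T_H(L)$ contains the unit ball, $(1-\rho)T_H(L)\subset Q_H(L,\rho)$ in $H$-coordinates. By Lemma 2 we can therefore choose $L\ge L_1$ and then $\rho\le\rho_1$ so that, with $Q_H=Q_H(L,\rho)$, every single satisfies

$$\mu(Z_H\setminus Q_H)\le\eta\Lambda/(4C_2).$$

With (3) and (6), the union $X_0$ of the sets $Z_H\setminus Q_H$ over all items has measure at most $\eta\varepsilon/2$.

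*Step 4: the partition.* Let $W$ consist of the points of $U\setminus X_0$ that are removed by both $A$ and $B$, but not by both members of any pair. The *owners* of $z\in W$ are the first member of $A$ and the first member of $B$ that remove it.

The point $z$ lies in $Z_H\cap Q_H$ for the items of both owners. Hence $\mu(W)\le C_3\varepsilon$. By Lemma 3 the two items have $R_1$-comparable coordinates, where $R_1$ is a constant.

Call a single *light* if the points it owns have measure less than $\eta\Lambda/(4C_2)$. Light singles together own measure at most $\eta\varepsilon/4$. Make each of them a class by itself.

Partition the other items by Lemma 5, with $R_1$ and $\theta=\eta/(4C_3)$. Among the points of $W$ with no light owner, those whose owners are separated have expected measure at most $\eta\varepsilon/4$. Fix a partition that attains this bound.

Outside a set of measure $\eta\varepsilon$, every point of $U$ removed by both $A$ and $B$ is now removed by a member of $A$ and a member of $B$ in the same class.

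The classes have bounded size. The coordinate systems within a class are comparable, so by Lemma 2 the union of its sets $U\cap Q_H$ has measure at most $C\Lambda$. This union contains the disjoint balls $O'_H$ of the pairs in the class. It also contains the sets owned by the singles in the class, and no point has more than two owners. Unless the class is a light single, each of these balls and sets has measure at least $c\Lambda$. So a class has at most a constant number $b_0$ of half-spaces.

Finally, consider for each class the difference between its numbers of members from $A$ and from $B$. These integers lie in $[-b_0,b_0]$ and sum to zero. They can be ordered so that all partial sums lie in $[-b_0,b_0]$.

Two of the first $2b_0+2$ partial sums, counting the empty one, coincide. This gives a block of at most $2b_0+1$ classes with sum zero. If fewer classes remain, they form such a block themselves. Merge the block into one group, set it aside, and repeat. The resulting groups have the required properties. □

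**The exchange.** It remains to choose the scale $\Lambda$ and to control what happens outside the zone.

PROOF OF THEOREM 2. Put $\eta=\delta/4$. From $\gamma=\varepsilon-\varepsilon'>\delta\varepsilon'$ we get $\eta\varepsilon<\gamma/2$. We first dispose of two easy situations.

If $\varepsilon>\mu(K)/(5M)$, then $\mu(P(B))\le(5M+1)\varepsilon$. Lemma 4, applied to $B$, gives a sublist $B'$ of bounded size with

$$\mu(P(B'))\le\mu(P(B))+\eta\varepsilon\le\mu(P(A))-\gamma/2 .$$

We replace any $|B'|$ members of $A$ by $B'$.

If $\pi_H\le\tau/2$ for some $H\in A$, we replace $H$ by the member of $B$ that attains $\tau$. This gains at least $\tau/2\ge\varepsilon/(2N)\ge\gamma/(2N)$.

So assume that $5\varepsilon\le\mu(K)/M$ and that all $\pi_H>\tau/2$. Define

$$b_1=b(n,5,\eta),\qquad b_2=5C_0b_1,\qquad \nu=(b_1+b_2)(1+5C_0)+1 .$$

*Case 1:* At least $\nu$ members of $A$ have $\pi_H\le\varepsilon/\nu$. Let $\lambda$ be the $\nu$-th smallest of the $\pi_H$, and put $\Lambda=5\lambda$. Then $\tau<2\lambda$.

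*Case 2:* Otherwise put $\lambda=\varepsilon/\nu$ and $\Lambda=5\varepsilon$. Here $\tau\le\varepsilon$.

In both cases fewer than $\nu\le\varepsilon/\lambda$ members have $\pi_H<\lambda$. Lemma 6 applies, with $\kappa=5$ or $\kappa=5\nu$.

Write $F(S)=\mu(P(S)\cap U)$. By Lemma 1(i), $F(A)=\mu(P(A))$. Let $S_i$ be the list obtained from $A$ by replacing $A_i$ by $B_i$. Then

$$F(S_i)-F(A)=\mu\big((P(S_i)\cap U)\setminus P(A)\big)-\mu\big(P(A)\setminus P(B_i)\big).$$

The subtracted terms sum to at least $\varepsilon$. A point counted in the first term is removed by $A_i$, by no other $A_j$, and not by $B_i$. These sets are therefore disjoint for different $i$, and they lie in $(P(B)\setminus K)\cup X$. Hence

$$\sum_i\big(F(S_i)-F(A)\big)\le\varepsilon'+\eta\varepsilon-\varepsilon\le-\gamma/2 .$$

There are at most $N$ groups, so some $S=S_i$ satisfies

$$F(S)\le\mu(P(A))-\gamma/(2N). \tag{7}$$

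If $P(S)\subset U$, we are done. In Case 2 this inclusion always holds, since otherwise Lemma 1(ii) would give $F(S)\ge\mu(K)+5\varepsilon>\mu(P(A))$.

In Case 1 we repair $S$. Put $\Phi(S)=\mu((P(S)\cap U)\setminus P(A))$. Initially $\Phi(S)\le b_1C_0\Lambda=b_2\lambda$. Call the $\nu$ members of $A$ with smallest $\pi_H$ *cheap*. As long as $P(S)\not\subset U$, perform the following round.

1. Add a member of $\mathcal H$ that lowers $F$ by at least $5\lambda$. It exists by Lemma 1(ii). It removes at most $\tau<2\lambda$ from $P(A)$, so it lowers $\Phi$ by at least $3\lambda$.
2. Delete a cheap member whose deletion raises $F$, and hence $\Phi$, by at most $2\lambda$.

The second step is possible whenever at most $b_1+b_2$ members of $A$ are missing from $S$. In that event more than $5C_0(b_1+b_2)$ cheap members are present. For each such member $G$, consider the points of $U$ that are removed by $G$ and by no other member of $S$.

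Those that no missing member of $A$ removes have measure at most $\pi_G\le\lambda$. The remaining parts are disjoint for different $G$. By Lemma 2(iii) their total measure is at most $5C_0(b_1+b_2)\lambda$. So for some $G$ the remaining part has measure at most $\lambda$, as required.

Each round preserves (7) and the size $N$. It lowers $\Phi$ by at least $\lambda$ and deletes one member of $A$. Thus each of the first $b_2+1$ rounds could be completed if it were needed, but completing them all would make $\Phi$ negative.

The process therefore stops after at most $b_2$ rounds, with $P(S)\subset U$. The final list differs from $A$ in at most $b_1+b_2$ members, and $\mu(P(S))=F(S)$ satisfies (7).

In all cases the number of replaced members is bounded in terms of $n$ and $\delta$. □

## 4. COMPUTATIONAL COMPLEXITY

Let the pool consist of $m\ge2$ planes whose joint hat has rejection constant $\alpha(\mathcal L)<\infty$, and let $N\le m$. Take $s$ as in Theorem 2, and at least as large as the bound of Lemma 4 for $\eta=1$.

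**Algorithm 1.** *Exchange*

Set-up: Let $A$ be the best design of size $N$ with at most $s$ distinct planes.
If $N\le s$, return $A$.
Repeat
  $e\leftarrow\alpha(A)-\alpha(\mathcal L)$.
  Carry out the $s$-exchange that gives the smallest $\alpha$.
Until this exchange has lowered $\alpha$ by at most $\delta e/(4mN)$
Return $A$.

The normalising constant of $f$ is not needed, since it cancels from all comparisons.

THEOREM 3. *Fix $d$ and $\delta$. Algorithm 1 computes $m^{O(s+d)}$ hat volumes and returns a design that satisfies* (a) *and* (b) *of Theorem 1 for the given pool.*

PROOF. The case $N\le s$ is an exhaustive search. Otherwise the initial design has finite volume by Lemma 4.

Suppose that the current design violates (a) or (b), and take $B$ as in the proof of Theorem 1. If (a) fails, then $e\le\alpha(A)-1<2\gamma/\delta$. If (b) fails, use $\mathcal F=\mathcal L$. Then $\alpha(B)-\alpha(\mathcal L)\le mg\le m\gamma$, so $e\le2m\gamma$.

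In both cases Theorem 2 gives an exchange that gains more than $\delta e/(4mN)$. The algorithm can therefore stop only when (a) and (b) hold.

The planes divide $\Omega$ into $q=O(m^{d+1})$ cells, and $e$ is always a sum of measures of cells. Every positive value of $e$ thus lies in one of at most $q$ intervals $[w,qw]$, where $w$ is the measure of a cell.

Each iteration but the last multiplies $e$ by less than $1-\delta/(4mN)$. Hence there are $O(qmN\delta^{-1}\log q)$ iterations. Each of them examines $m^{O(s)}$ exchanges. □

If $D$ is a polyhedron, a hat volume can be found in closed form by triangulating the cells of the hat, as [Hörmann 2000] does for $d=2$. For fixed $d$ and $\delta$ the running time is then polynomial in $m$ and in the number of facets of $D$. Here exact real arithmetic and exponentials are counted at unit cost.

The algorithm also handles a prescribed acceptance probability. If some $k$ planes of the pool attain it, run Algorithm 1 for $N=1,2,\dots$, taking the whole pool when $N=m$. By (b), the prescribed value is attained with at most $\lceil k/(1-\delta)\rceil$ planes.

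For smooth densities a grid is an adequate pool. Suppose that $D$ has finite diameter $r$ and that $\nabla\log f$ is Lipschitz with constant $\beta$. The tangent planes at $p$ and $p'$ then differ by at most $2\beta r|p-p'|$ on $D$. So restricting the design points to a net of mesh $\eta/(2\beta r)$ raises $\alpha_N$ by a factor of at most $e^\eta$.

The deductions of Theorems 1 and 3 used only that all half-spaces contain a common set of positive finite measure. With Lebesgue measure they give the following result.

COROLLARY. *Fix $n\ge2$ and $\delta\in(0,1)$. Given $m$ rational half-spaces in $R^n$ whose intersection $K$ is a convex body, and given $N\le m$, one can select $N$ of them in polynomial time such that the volume of their intersection outside $K$ is at most $1+\delta$ times the least possible. This volume is also no larger than for any selection of at most $(1-\delta)N$ half-spaces.*

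No assumption on real arithmetic is needed here, because the volume of a rational polytope in fixed dimension can be computed exactly in polynomial time.

Finally we show that the tolerance $\delta$ cannot be dropped, which confirms the impression recorded in [Hörmann 2000].

THEOREM 4. *For $d=2$ it is NP-hard to find a design of given size with least $\alpha$ in a finite pool. This holds even if $D$ is a square and, up to a common additive constant, the planes have rational coefficients and $\log f$ is their minimum.*

PROOF. It is NP-complete to decide whether a finite subset $W$ of the triangular lattice contains $j$ pairwise non-adjacent points [Bringmann et al. 2017, Lemma 3.1]. The coordinates in that reduction are polynomially bounded.

Represent the lattice as $Z^2$ with squared length $q(x)=x_1^2+x_1x_2+x_2^2$. Choose $r$ so that, after a translation, $W$ consists of interior points of $\Gamma=\{0,\dots,r\}^2$. Put $D=(-1,r+1)^2$.

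Let $u$ vanish on the boundary of $\Gamma$ and solve, at the interior points,

$$\tfrac16\sum_{p'\text{ adjacent to }p}u(p')-u(p)=-\mathbf 1_W(p).$$

This Dirichlet problem has a unique rational solution, computable in polynomial time. Define the affine functions

$$l_p(x)=q(x-p)-q(x)+\zeta u(p).$$

For $J\subset\Gamma$ with $|J|=j$, let $I(J)$ be the increase of $\int_D\min_pl_p$ when the points of $J$ are deleted.

First let $\zeta=0$. The lattice Voronoi hexagon of each $p\in\Gamma$ lies in $D$. It consists of six triangles of area $1/6$, on each of which one neighbour of $p$ is the second nearest lattice point.

If $J$ consists of non-adjacent interior points, then $I(J)=aj$ for an absolute constant $a$. Otherwise some point of $J$ has a neighbour in $J$ or outside $\Gamma$. Then $I(J)\ge aj+a'$ for an absolute constant $a'>0$.

Now let $\zeta>0$ be small. In the first situation the six triangles of each deleted point pass to its neighbours, and so

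$$I(J)=aj-\zeta|J\cap W|+O\big(\zeta^2\|u\|_\infty^2r^{O(1)}\big).$$

The remainder comes from the displaced cell borders. Hence there is a rational $\zeta$ of polynomial length such that the non-adjacent $j$-subsets of $W$, if any exist, beat all other sets $J$ by at least $\zeta/2$.

Take $f$ proportional to $\exp(\beta\min_pl_p)$ on $D$, with the corresponding pool. Each plane is the tangent plane at its point $p$, so an optimal design has no repetitions. For $S\subset\Gamma$,

$$\int_D\exp\big(\beta\min_{p\in S}l_p\big)=\operatorname{area}(D)+\beta\int_D\min_{p\in S}l_p+O\big(\beta^2r^{O(1)}\big).$$

A small rational $\beta$ of polynomial length preserves the gap. An optimal design of size $|\Gamma|-j$ therefore omits $j$ non-adjacent points of $W$ exactly when such points exist. □

We report no timings, since the value of $s$ supplied by the proof is far too large for an implementation. How small $s(d,\delta)$ can be taken, and what exchanges of a single plane already guarantee, remain open.

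## REFERENCES

Arya, S. and Mount, D. M. 2023. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.

Bárány, I. and Larman, D. G. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika 35*, 274–291.

Bringmann, K., Cabello, S., and Emmerich, M. T. M. 2017. Maximum volume subset selection for anchored boxes. In *33rd International Symposium on Computational Geometry*. Full version arXiv:1803.00849.

Brönnimann, H. and Goodrich, M. T. 1995. Almost optimal set covers in finite VC-dimension. *Discrete and Computational Geometry 14*, 463–479.

Carlsson, G. and Goldfarb, B. 2004. On homological coherence of discrete groups. *Journal of Algebra 276*, 502–514.

Chan, T. M. and Grant, E. 2014. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry 47*, 112–124.

Clarkson, K. L. 1993. Algorithms for polytope covering and approximation. In *Third Workshop on Algorithms and Data Structures*, pp. 246–252.

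Cohen-Addad, V., Klein, P. N., and Mathieu, C. 2019. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM Journal on Computing 48*, 644–667.

De Loera, J. A., La Haye, R. N., Rolnick, D., and Soberón, P. 2017. Quantitative combinatorial geometry for continuous parameters. *Discrete and Computational Geometry 57*, 318–334.

Derflinger, G. and Hörmann, W. 2005. Asymptotically optimal design points for rejection algorithms. *Communications in Statistics: Simulation and Computation 34*, 879–893.

Fradelizi, M. 1997. Sections of convex bodies through their centroid. *Archiv der Mathematik 69*, 515–522.

Friggstad, Z., Rezapour, M., and Salavatipour, M. R. 2019. Local search yields a PTAS for k-means in doubling metrics. *SIAM Journal on Computing 48*, 452–480.

Gilks, W. R. and Wild, P. 1992. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics 41*, 337–348.

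Gruber, P. M. 1993. Asymptotic estimates for best and stepwise approximation of convex bodies II. *Forum Mathematicum 5*, 521–538.

Hoehner, S. 2025. From circles to convex bodies: approximating curved shapes by polytopes. arXiv:2512.02379.

Hörmann, W. 1995. A rejection technique for sampling from T-concave distributions. *ACM Transactions on Mathematical Software 21*, 2, 182–193.

Hörmann, W. 2000. Algorithm 802: An automatic generator for bivariate log-concave distributions. *ACM Transactions on Mathematical Software 26*, 1, 201–219.

Leydold, J. 1998. A rejection technique for sampling from log-concave multivariate distributions. *ACM Transactions on Modeling and Computer Simulation 8*, 3, 254–280.

Lovász, L. and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms 30*, 307–358.

Magnani, A. and Boyd, S. P. 2009. Convex piecewise-linear fitting. *Optimization and Engineering 10*, 1–17.

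Mustafa, N. H. and Ray, S. 2010. Improved results on geometric hitting set problems. *Discrete and Computational Geometry 44*, 883–895.

Pafis, M. 2026. Economic cap coverings for log-concave measures. arXiv:2611.29013.
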